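# Lifted Partition Trees: Doubly Logarithmic Near Neighbor Search for All Wasserstein Distances and All Metrics with a Small Linear Program

Claude

*Autonomous unpublished manuscript*

## Abstract

We present the *lifted partition tree*, a near neighbor data structure for any metric $D$ whose sets $\{(x,y): D(x,y)\le r\}$ are described by linear programs of size $m$. For every fixed $\varepsilon>0$, it achieves approximation $O(\log\log m)$ on $n$ points with space $n^{1+\varepsilon}\,\mathrm{poly}(m)$ and query time $n^{\varepsilon}\,\mathrm{poly}(m)$.

These metrics include the $p$-Wasserstein distance over any finite ground metric, for all $1\le p\le\infty$, and our bound does not depend on $p$. For $p>1$, which covers quadratic optimal transport and the bottleneck distance, we know of no published structure with even polylogarithmic approximation at this cost. The result also covers every norm whose unit ball has a small extended formulation.

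## 1. Introduction

*Near neighbor data structures* store a data set so that a point close to a query can be found without scanning all the data. In many learning tasks the data points are distributions, such as documents over a vocabulary or images over a pixel grid. They are then compared by a Wasserstein distance $W_p$ (Kusner et al., 2015; Backurs et al., 2020).

For $p=1$, the standard approach embeds the distance into $\ell_1$ and hashes there. On a ground set of $N$ points this gives approximation $O(\log N)$ (Charikar, 2002; Fakcharoenphol et al., 2004). Any such embedding loses a power of $\log N$, even on the planar grid (Naor & Schechtman, 2007). Data-dependent hashing has also stopped at a logarithm (Jayaram et al., 2024).

For $p>1$, the distance is not induced by a norm. Already over $\mathbb R^3$ it contains the $1/p$-th power of every finite metric, and it does not embed into $L_1$ or $L_2$ even coarsely (Andoni et al., 2015). For the bottleneck distance ($p=\infty$) between persistence diagrams, Fasy et al. (2018) obtain a constant approximation, but with space exponential in the size of a diagram. Efficient search with a small approximation factor has remained open for these distances.

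**Lifted Partition Trees.** We solve this problem for all $p$ at once. The only property of optimal transport that we use is that it is a linear program.

We represent each point by a nonnegative vector of slack variables, called a *lift*. We then try to make the lifts agree in every coordinate, up to a small relative error, by moving each data point a short distance. This takes $O(\log\log m)$ steps. If all steps succeed, we have found a large cluster. If one fails, its dual certificate tells a query how to predict the lift of its unknown neighbor, and we use the prediction to split the data.

Several ingredients come from earlier work:

- Overlapping threshold splits and their space analysis are due to Indyk (2001).
- The alternative between a dense cluster and a good partition is that of data-dependent hashing (Andoni & Razenshteyn, 2015; Andoni et al., 2018a).
- Choosing between a split by distance and a split by projection follows Dasgupta & Freund (2008).
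- We use weighted min-wise hashing (Broder, 1997; Moulton & Jiang, 2018). Andoni & Shekel Nosatzki (2025) used the associated Jaccard similarity to improve search under edit distance and $\ell_p$.

The new parts are the clustering theorem for lifts (Theorem 3.1) and the reduction from search to it.

**Outline.** Section 2 defines the metrics and the trees. Section 3 gives the construction and states the main result, which Section 4 proves. Section 5 applies it to histograms and point sets.

## 2. Preliminary Definitions

### 2.1. Near Neighbor Search

Let $P$ be a set of $n$ points in a metric space $(\mathcal X,D)$. We call $(x,q)$ a *near pair* if $x\in P$ and $D(x,q)\le 1$.

**Definition 2.1** ($c$-approximate search). *For each fixed query $q$ that belongs to a near pair, the data structure must return, with probability at least $2/3$, a point of $P$ within distance $c$ of $q$.*

Other radii are handled by rescaling. Approximate nearest neighbor search reduces to this problem (Har-Peled et al., 2012).

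Fix $\varepsilon\in(0,1)$. Constants and degrees of polynomials may depend on $\varepsilon$. Real arithmetic and sampling from standard distributions have unit cost. Every linear or convex quadratic program we solve has rational data of polynomial length, so it is solved exactly in polynomial time (Kozlov et al., 1979).

### 2.2. LP Metrics

A set has *LP size* $m$ if it is a coordinate projection of a polytope whose inequalities can be written with at most $m$ bits. This is an extended formulation in the sense of Yannakakis (1991). By passing to slack variables, such a set is an affine image of a *standard polytope* $\{a\ge0: Aa=e\}$ of size $\mathrm{poly}(m)$.

**Definition 2.2** (LP metric). *A metric $D$ on $\mathcal X\subset\mathbb R^d$ is an LP metric of size $m$ if, for each integer $0\le r\le m$, we are given a description of LP size $m$ of*

$$C_r=\{(x,y)\in\mathcal X^2: D(x,y)\le r\}.$$

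We assume that $d\le m$, that data points and queries have at most $m$ bits, and that $m$ exceeds a constant depending on $\varepsilon$. Since $C_0$ is the diagonal, $\mathcal X$ itself has LP size $m$.

Any norm whose unit ball has small LP size gives an LP metric on a box containing the inputs. Examples are balls with few facets or few vertices, zonotopes, and nested $\ell_1$ and $\ell_\infty$ products of any depth.

### 2.3. Search Trees

A *search tree* on $P$ is a random rooted tree whose nodes carry nonempty subsets of $P$. The root carries $P$, and each child carries a subset of its parent's set. Children may overlap. Each internal node has a randomized rule that sends a query to one child or gives up. Let $L(q)$ be the set at the leaf that $q$ reaches.

**Definition 2.3** (Loss). *A search tree has loss $H$ if:*

1. *At every node with set $Q$ and children $Q_j$, we have $\sum_j|Q_j|^{1+\varepsilon}\le|Q|^{1+\varepsilon}$.*
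2. *For every near pair,*
$$\mathbb E\big[\mathbf 1\{x\in L(q)\}\,|L(q)|^{-\varepsilon}\big]\ge |P|^{-\varepsilon}/H,$$
*where giving up contributes zero.*

Losses multiply. If each leaf of a tree of loss $H$ is replaced by a freshly sampled tree of loss $H'$, conditioning on the first tree shows that the result has loss $HH'$.

A *split* is a tree of depth one and loss $1$ whose children have at most $(1-\zeta)|P|$ points each. The parameter $\zeta>0$ is fixed below.

## 3. The Lifted Tree Construction

We first describe the construction for an abstract system of lifts.

**Definition 3.1** (Nested family). *A nested family of size $k$ assigns to each data point or query $x$, and each level $t=0,1,\dots$, a possibly empty set $S_t(x)\subset\mathbb R_+^k$. This set has LP size $k$ and can be written down in time $\mathrm{poly}(k)$. We require $S_0(x)\neq\emptyset$ for $x\in P$, and*

$$D(x,y)\le1\ \Longrightarrow\ S_t(x)\subset S_{t+1}(y).$$

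Only levels up to $O(\log\log k)$ are needed. Taking $y=x$ shows that $S_t(x)$ grows with $t$.

**Definition 3.2** (Cluster). *A set $Q\subset P$ is a cluster at level $\rho$ if there are lifts $a_x\in S_\rho(x)$ for $x\in Q$, one of which is called $\bar a$, such that $|a_x-\bar a|\le\bar a/8$ in every coordinate.*

For each data point we fix, once, an initial lift $a^0_x\in S_0(x)$ with $\mathrm{poly}(k)$ bits. Algorithm 1 then builds the tree. Rare classes and the number $\varphi$ are defined in Section 3.2.

**Algorithm 1** Tree construction at a node with set $P$

1. **If** $P$ has a rare class $Q$, create children $Q$ and $P\setminus Q$. A query goes to $Q$ with probability $\varphi^\varepsilon$, and otherwise to $P\setminus Q$.
2. **Otherwise** run Algorithm 2.
   - If it returns a split, use that split.
   - If it returns a cluster $Q$, create the leaf $Q$ and the child $P\setminus Q$. A query goes to $Q$ with probability $\varepsilon/2$, and otherwise to $P\setminus Q$.
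3. Recurse on the nonempty children that are not leaves.

**Theorem 3.1.** *For any nested family of size $k$, Algorithm 1 runs in time $\mathrm{poly}(n,k)$ and produces a search tree of loss $4/\varepsilon$ and depth $\mathrm{poly}(k)\log(2n)$. Every leaf is a cluster at level $\rho(k)=O(\log\log k)$, with lifts of $\mathrm{poly}(k)$ bits. Each routing rule takes $\mathrm{poly}(k)$ time and, apart from its table of children, $\mathrm{poly}(k)$ space.*

### 3.1. The Splitting Rule

From here on, $\mathbb E_x$ and $\Pr_x$ refer to a uniform point $x$ of the current set $P$. We choose parameters in this order:

- $\sigma=\varepsilon^2/100$;
- a large constant $K$;
- a small constant $\xi$;
- sufficiently small numbers $\tau,\zeta\ge1/\mathrm{poly}(k)$.

Section 3.2 shows that after rescaling coordinates at the current node we may assume, for some $M=\mathrm{poly}(k)$, that

$$S_t(\cdot)\subset[0,M]^k\qquad\text{and}\qquad|\mathbb E_x\,a_x^0(v)-1|\le\tau\ \text{ for all } v.\tag{1}$$

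A *selection for step $i$ with parameters $(\theta,V)$* is a choice of $a_x\in S_{2i}(x)$ for all $x\in P$ such that, for every coordinate $v$,

$$\mathbb E_x\big(|a_x(v)-1|-\theta\big)_+^2\le V,\qquad |\mathbb E_x\,a_x(v)-1|\le(i+1)\tau .\tag{2}$$

The initial lifts are a selection for step $0$ with parameters $(0,M^2)$. The next parameters are given by the schedule

$$(\theta',V')=\begin{cases}(0,\;V^{1-\sigma}) & V>K,\\ (0,\;V-\xi) & 1/K<V\le K,\\ (\theta+V^{1/4},\;V^{1+\sigma}) & V\le 1/K,\end{cases}\tag{3}$$

where the increment $V^{1/4}$ is rounded up to a power of two.

**Algorithm 2** Splitting rule

1. Start with the initial lifts and $(\theta,V)=(0,M^2)$.
2. **While** $V>1/(5000k)$:
   - Use Lemma 4.1 to seek a selection for the next step with parameters $(\theta',V')$.
   - If it gives a certificate instead, **return** the split of Lemma 4.4 or 4.5.
   - Otherwise adopt the new selection and parameters.
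3. **Return** the cluster $Q=\{x: |a_x(v)-1|\le 1/25\text{ for all }v\}$.

The schedule has two properties that we need.

**It is short.** In the first and last cases of (3), $|\log V|$ changes by a constant factor at each step. The middle case lasts at most $K/\xi+1$ steps. So there are $J=O(\log\log k)$ steps, and we set $\rho(k)=2J$. We take $\tau$ small enough that $(J+1)\tau\le\xi$ and that $\tau\le V'/2$ at every step.

**It keeps $\theta$ small.** For large $K$, the last case of (3) has $V'\le V/16$. Hence $\theta\le4K^{-1/4}\le1/50$ throughout.

### 3.2. Removing Rare Scales

A *class* is specified by a coordinate $v$ and an integer $j$. It consists of the points with $2^{j-1}<a_x^0(v)\le2^j$. The initial lifts have $\mathrm{poly}(k)$ bits, so at most $\Gamma=\mathrm{poly}(k)$ classes are nonempty. Put $\varphi=(2\Gamma)^{-1/\varepsilon}$. A nonempty class is *rare* if it contains fewer than $\varphi|P|$ points.

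Suppose no class is rare. Considering the highest nonempty class of coordinate $v$ gives

$$\max_x a_x^0(v)\le(2/\varphi)\,\mathbb E_x\,a_x^0(v).$$

If this mean is zero, impose $a(v)=0$ on all the sets $S_t$ and ignore the coordinate. Otherwise divide the coordinate by a rational approximation of its mean. Finally, intersect all the sets with $[0,M]^k$, where $M=\lceil3/\varphi\rceil$. These operations preserve nestedness and keep the initial lifts, so (1) holds.

### 3.3. Comparison with Known Bounds

The closest published results are as follows.

**Proposition 3.1.** *With space $n^{1+\varepsilon}$ and query time $n^\varepsilon$, up to factors polynomial in the size of a point, these approximations are achievable:*

1. *$O(\log\log d)$ for $\ell_\infty^d$ (Indyk, 2001).*
2. *$O(\log N)$ for $W_1$ over $N$ ground points (Charikar, 2002; Fakcharoenphol et al., 2004), and $\tilde O(\log s)$ for $W_1$ between $s$-point Euclidean sets (Jayaram et al., 2024).*
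3. *$\exp(\tilde O(\sqrt{\log d}))$ for a general norm on $\mathbb R^d$ (Andoni et al., 2018b).*

We show that the first of these bounds extends to every LP metric.

**Theorem 3.2** (Main Result). *Every LP metric of size $m$ admits $O(\log\log m)$-approximate near neighbor search with space $n^{1+\varepsilon}\mathrm{poly}(m)$, query time $n^\varepsilon\mathrm{poly}(m)$, and preprocessing time $\mathrm{poly}(n,m)$.*

A smaller order of approximation would improve Indyk's bound for $\ell_\infty$, which is optimal for deterministic decision trees (Andoni et al., 2008).

## 4. Theoretical Analysis of Lifted Trees

We first describe what happens when a step of Algorithm 2 fails. For $a\in[0,M]^k$, define the *residual* $f(a)\in\mathbb R_+^{2k}$ by

$$f(a)_{v,+}=(a(v)-1-\theta')_+,\qquad f(a)_{v,-}=(1-\theta'-a(v))_+ .$$

Each entry is convex in $a$. For each $v$, at most one of the two entries is nonzero. Write $f_x=f(a_x)$ for the current selection.

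Given a positive probability vector $\lambda$ on the coordinates, we use the inner product and norm in which entries $(v,\pm)$ have weight $\lambda_v$. Then $\|f(a)\|\le M$, and (2) gives $\mathbb E_x\|f_x\|^2\le V$.

**Lemma 4.1.** *In polynomial time we can find either a selection for the next step, or a certificate. A certificate consists of weights $\lambda$, numbers $g_x\ge0$, and a map from queries to residuals $q\mapsto b(q)$, such that*

$$\|f_x-b(q)\|^2\le g_x\ \text{ for every near pair},\qquad \mathbb E_x\,g_x\le\mathbb E_x\|f_x\|^2-V'+\tau.\tag{4}$$

*The map takes $\mathrm{poly}(k)$ space and time.*

*Proof.* Let the current step be $i$, and put $t=2i$. Consider the convex functions

$$\big(|a(v)-1|-\theta'\big)_+^2-(V'-\tau)\qquad\text{and}\qquad\pm(a(v)-1)-(i+1)\tau .$$

There are at most $3k$ of them, each bounded by $M^2$ in absolute value.

We use these functions as experts for multiplicative weights. With gains in $[-M^2,M^2]$, after $O(M^4\tau^{-2}\log(3k))$ rounds no expert's average gain exceeds the algorithm's by more than $\tau/2$ (Arora et al., 2012). We round gains to multiples of $\tau/4$. This keeps the weights at $\mathrm{poly}(k)$ bits and the total error at most $\tau$.

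In each round, let $G$ be the weighted sum of the functions. For each $x$, minimize $G$ over $S_{t+2}(x)$, which is a convex quadratic program. An expert's gain is its value at these minimizers, averaged over $x$.

Suppose $\mathbb E_x\min_{S_{t+2}(x)}G\le0$ in every round. By convexity, averaging each point's minimizers over the rounds gives a selection for step $i+1$.

Otherwise some round has $\mathbb E_x\min_{S_{t+2}(x)}G>0$. All weights are positive, so after rescaling

$$G(a)=\|f(a)\|^2-V'+\tau+\ell(a)$$

for some $\lambda$ and some affine $\ell$. By (2), $\mathbb E_x\,\ell(a_x)\le0$. Setting $g_x=G(a_x)-\min_{S_{t+2}(x)}G$ gives the second inequality in (4).

A query minimizes $G$ over $S_{t+1}(q)$, and gives up if this set is empty. Call the minimizer $a^*$ and set $b=b(q)=f(a^*)$. For a near pair, nestedness gives $a_x\in S_{t+1}(q)$ and $a^*\in S_{t+2}(x)$. For $0<s<1$ we have, entrywise,

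$$0\le f((1-s)a^*+sa_x)\le(1-s)b+sf_x.$$

Therefore

$$G(a^*)\le G\big((1-s)a^*+sa_x\big)\le(1-s)G(a^*)+sG(a_x)-s(1-s)\|f_x-b\|^2 .$$

Subtract $G(a^*)$, divide by $s$, and let $s\to0$. This gives $\|f_x-b\|^2\le G(a_x)-G(a^*)\le g_x$. □

The next two lemmas give two ways of making a split.

**Lemma 4.2** (Threshold splits). *Suppose a query can compute a number $F(q)$, and we know numbers with $X_x\le F(q)\le Y_x$ for every near pair. Then either we can find a split, or*

$$\Pr_x[X_x>w]\le\Pr_x[Y_x>w]^{1+\varepsilon}+\zeta\quad\text{whenever}\quad\Pr_x[Y_x>w]\le1-\zeta.\tag{5}$$

*Proof.* Suppose $w$ violates (5), and write $\alpha=\Pr_x[X_x>w]$ and $\beta=\Pr_x[Y_x>w]$. Send queries with $F(q)>w$ to the child $\{x:Y_x>w\}$, and all others to $\{x:X_x\le w\}$.

A near pair is never separated. Both children have at most $(1-\zeta)|P|$ points. Finally, $\beta^{1+\varepsilon}+(1-\alpha)^{1+\varepsilon}\le\alpha+(1-\alpha)=1$. □

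**Lemma 4.3** (Hash splits). *Let $Q\subset P$ have at least $\pi|P|$ points, where $\pi\ge\zeta$, and let $\delta\le1/2$. Suppose a random hash function has the following property for every near pair with $x\in Q$. With probability at least $\omega$, the points $x$ and $q$ fall in the same bucket, and this bucket holds at most $\delta|P|$ points of $Q$. If $\varepsilon\pi\omega\ge\delta^\varepsilon$, there is a split.*

*Proof.* The children are $P\setminus Q$ and the buckets of $Q$ of size at most $\delta|P|$. They are disjoint. With probability $\varepsilon\pi$ a query goes to its bucket, giving up if there is no such child. Otherwise it goes to $P\setminus Q$.

For $x\in Q$, condition 2 of Definition 2.3 follows from $\varepsilon\pi\omega\,\delta^{-\varepsilon}\ge1$. For $x\notin Q$, it follows from $(1-\pi)^\varepsilon\le1-\varepsilon\pi$. □

When $V$ is very large or very small, the certificate predicts $f_x$ only weakly. This is enough, because the large entries of the residuals are sparse.

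**Lemma 4.4.** *If $V>K$ or $V\le1/K$, a certificate yields a split.*

*Proof.* Put

$$\Lambda=\max(V,1/V),\qquad\gamma=\Lambda^{-\sigma}/32,\qquad\delta=2\Lambda^{-1/4},\qquad U=4V.$$

Then $\gamma U=V'/8$. Since $\Lambda\ge K$ and $13\sigma/\varepsilon^2<1/4$, a large $K$ ensures

$$\gamma\le\varepsilon/1024,\qquad\delta\le\gamma^{13/\varepsilon^2}.\tag{6}$$

*Sparse vectors.* Let $\kappa=V^{1/4}$ if $V>K$, and $\kappa=0$ otherwise. Obtain $e_x$ from $f_x$ by zeroing all entries that are at most $\kappa$. Then $\|f_x-e_x\|\le\kappa$.

Each entry of $e_x$ is positive for at most $\delta|P|$ points $x$:

- If $V>K$, a positive entry requires $a_x(v)>\kappa$. Apply Markov's inequality with $\mathbb E_x\,a_x(v)\le2$.
- If $V\le1/K$, it requires $|a_x(v)-1|-\theta>V^{1/4}$. By (2), this has probability at most $V^{1/2}\le\delta$.

For a near pair, write $b=b(q)$. By (4),

$$2\langle e_x,b\rangle\ge\|f_x\|^2+\|b\|^2-g_x-2\kappa\|b\|\ge\|f_x\|^2-g_x-\kappa^2 .$$

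Define

$$u_x=\tfrac12\big(\|f_x\|^2-g_x-\kappa^2\big)_+,\qquad Y_x=2\|f_x\|^2+2g_x,\qquad X_x=u_x^2/Y_x,$$

with $0/0=0$. The vectors are nonnegative, so $\langle e_x,b\rangle\ge u_x$. Also $\|e_x\|^2\le Y_x$ and $\|b\|^2\le Y_x$. Cauchy–Schwarz now gives

$$X_x\le\|b(q)\|^2\le Y_x .$$

Taking $q=x$ shows that $X_x\le M^2$.

By (4), $\mathbb E_xY_x\le U$ and $\mathbb E_xu_x\ge(V'-\tau-\kappa^2)/2\ge\gamma U$. A second use of Cauchy–Schwarz gives $\mathbb E_xX_x\ge\gamma^2U$.

*Trying a threshold.* Apply Lemma 4.2 to $F(q)=\|b(q)\|^2$. If it gives a split we are done, so assume (5).

Let $A=\gamma^{-3/\varepsilon}$. For $w\ge AU$ we have $\Pr_x[Y_x>w]\le U/w\le1/2$. Hence

$$\mathbb E_x(X_x-AU)_+\le\int_{AU}^\infty(U/w)^{1+\varepsilon}dw+\zeta M^2=\frac{\gamma^3U}{\varepsilon}+\zeta M^2\le\frac{\gamma^2U}2 .$$

The last inequality uses (6) and the choice of $\zeta$, since $\gamma,U\ge1/\mathrm{poly}(k)$.

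It follows that $\mathbb E_x\min(X_x,AU)\ge\gamma^2U/2$. Thus $\Pr_x[X_x\ge\gamma^2U/4]\ge2\pi$, where $\pi=\gamma^2/(8A)\ge\zeta$. By Markov's inequality, the set

$$Q=\{x: X_x\ge\gamma^2U/4,\ \ Y_x\le U/\pi\}$$

has at least $\pi|P|$ points.

*Hashing.* Draw an independent standard exponential variable $E_j$ for each entry $j$. Hash a vector $e$ to the index in its support that minimizes $E_j/(\lambda_je_j^2)$. Data points hash $e_x$, and queries hash $b(q)$. By sparsity, every bucket has at most $\delta|P|$ points.

Fix a near pair with $x\in Q$. Let $\alpha_j$ and $\beta_j$ be the smaller and the larger of $\lambda_je_{x,j}^2$ and $\lambda_jb_j^2$. Both vectors hash to $j$ if $E_j/\alpha_j<E_i/\beta_i$ for all $i\ne j$. This has probability at least $\alpha_j/\sum_i\beta_i$.

Since $\langle e_x,b\rangle^2\le(\sum_j\alpha_j)(\sum_j\beta_j)$ and $\sum_j\beta_j\le2Y_x$, the collision probability is at least

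$$\frac{u_x^2}{4Y_x^2}=\frac{X_x}{4Y_x}\ge\frac{\gamma^2\pi}{16}=:\omega .$$

By (6),

$$\varepsilon\pi\omega=\frac{\varepsilon\gamma^6}{1024A^2}\ge\gamma^{7+6/\varepsilon}\ge\gamma^{13/\varepsilon}\ge\delta^\varepsilon.$$

So Lemma 4.3 gives a split. □

For intermediate $V$ the residuals need not be sparse, but the prediction is very accurate.

**Lemma 4.5.** *If $1/K<V\le K$, a certificate yields a split.*

*Proof.* Here $\theta'=0$ and $V'=V-\xi$. So (4) gives

$$\mathbb E_x\,g_x\le2\xi,\qquad V-2\xi\le\mathbb E_x\|f_x\|^2\le K.$$

We have $\|f(a)\|^2=\sum_v\lambda_v(a(v)-1)^2$ and $\|f(a)-f(a')\|^2\ge\frac12\sum_v\lambda_v(a(v)-a'(v))^2$. Each mean $\mathbb E_x\,a_x(v)$ is within $\xi$ of $1$. Hence the variance of $f_x$ is at least $(V-2\xi-\xi^2)/2\ge1/(4K)$. With $r_0^2=1/(32K)$, every vector $f_*$ therefore satisfies

$$\mathbb E_x\|f_x-f_*\|^2\ge8r_0^2.\tag{7}$$

Let $\delta=(\varepsilon/4)^{1/\varepsilon}$ and $Q=\{x:g_x\le\sqrt\xi\}$. For small $\xi$ we have $|Q|\ge|P|/2$ and $\xi^{1/4}\le r_0$. Call $y\in Q$ *crowded* if at least $\delta|P|/8$ points $x\in Q$ have $\|f_x-f_y\|\le r_0$.

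*Case 1: no point is crowded.* We use the hash of Datar et al. (2004). Project onto a standard Gaussian vector for our inner product, and round to a randomly shifted grid of width $r_0$. Vectors at distance at least $r_0$ collide with probability below $0.7$. Vectors at distance $\eta$ are separated with probability at most $\eta/r_0$.

Concatenate $j_0$ independent copies, where $j_0$ is a constant with $0.7^{j_0}\le\delta/8$. The bucket of $x\in Q$ has expected size at most $\delta|P|/4$. So its size exceeds $\delta|P|$ with probability at most $1/4$. For a near pair with $x\in Q$, the vectors $f_x$ and $b(q)$ are separated with probability at most $j_0\xi^{1/4}/r_0\le1/4$. Lemma 4.3 applies with $\pi=\omega=1/2$.

*Case 2: some $y$ is crowded.* Put $r_x=\|f_x-f_y\|$. Crowdedness and $\mathbb E_x\|f_x\|^2\le K$ imply $\|f_y\|\le r_0+\sqrt{8K/\delta}$. Hence $\mathbb E_x\,r_x^2\le K_1$ for a constant $K_1$ independent of $\xi$.

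Apply Lemma 4.2 with

$$F(q)=\|b(q)-f_y\|^2,\qquad X_x=(r_x-\sqrt{g_x})_+^2,\qquad Y_x=(r_x+\sqrt{g_x})^2 .$$

Here $X_x\le4M^2$ and $Y_x-X_x\le4r_x\sqrt{g_x}+g_x$.

For $w\ge4r_0^2$, crowdedness gives $\Pr_x[Y_x>w]\le1-\delta/8$. If (5) held, then for all such $w$,

$$\Pr_x[X_x>w]\le(1-\varepsilon\delta/8)\Pr_x[Y_x>w]+\zeta\,\mathbf 1\{w\le4M^2\}.$$

Integrating over $w\ge4r_0^2$ would give

$$\frac{\varepsilon\delta}8\,\mathbb E_x(Y_x-4r_0^2)_+\le\mathbb E_x(Y_x-X_x)+4\zeta M^2\le4\sqrt{2\xi K_1}+2\xi+4\zeta M^2 .$$

By (7), the left side is at least $\varepsilon\delta r_0^2/2$. This is a contradiction for small $\xi$ and $\zeta$. So Lemma 4.2 gives a split. □

**Proof of Theorem 3.1.** By Lemmas 4.1, 4.4 and 4.5, Algorithm 2 either returns a split or finishes its loop.

If it finishes, then $\theta\le1/50$ and $V\le1/(5000k)$. By (2) and Markov's inequality, $\Pr_x[\,|a_x(v)-1|>1/25\,]\le2500V$ for each $v$. A union bound gives $|Q|\ge|P|/2$. Since $2/25\le\frac18\cdot\frac{24}{25}$, the set $Q$ is a cluster at level $2J$. Undoing the rescaling of coordinates preserves this.

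Let $\nu(P)$ be the number of nonempty classes. We show by induction on $|P|$ that the tree has loss $(2/\varepsilon)(1-\varphi^\varepsilon)^{-\nu(P)}$. The number $\nu$ never increases down the tree, and splits have loss $1$. The other two kinds of node have disjoint children, so only condition 2 of Definition 2.3 needs checking.

- At a cluster node, a point $x\in Q$ contributes at least $(\varepsilon/2)|P|^{-\varepsilon}$. For $x\notin Q$, use $(1-\varepsilon/2)2^\varepsilon\ge1$.
- At a rare class, a point $x\in Q$ has $\varphi^\varepsilon|Q|^{-\varepsilon}\ge|P|^{-\varepsilon}$. For $x\notin Q$ we lose a factor $1-\varphi^\varepsilon$, but $\nu$ decreases.

Since $\varphi^\varepsilon=1/(2\Gamma)$ and $\nu\le\Gamma$, the loss is at most $4/\varepsilon$.

Each edge between internal nodes either decreases $\nu$ or shrinks the set by a factor $1-\zeta$. This bounds the depth. By condition 1 of Definition 2.3, there are at most $n^{1+\varepsilon}$ nodes at each depth. Each is built in polynomial time. □

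We now return to LP metrics. Write $\mathcal X=T(\mathcal P)$, with $\mathcal P$ a standard polytope and $T$ affine. The next lemma says that on the region occupied by a cluster, the metric behaves like a norm at any one chosen scale.

**Lemma 4.6.** *Let $\bar a\in\mathcal P$ and $z=T\bar a$, and let $r\le m$ be a positive integer. Define*

$$Z=\{Ta: a\in\mathcal P,\ |a-\bar a|\le\bar a/2\},\qquad B=\{u:(z-u,z+u)\in C_r\}.$$

*Then $B$ is a symmetric polytope. Let $\|\cdot\|_B$ be its gauge, which is infinite outside its span. For $y,y'\in Z$,*

$$D(y,y')\le r\ \Longrightarrow\ \|y-y'\|_B\le4,\qquad\text{and}\qquad D(y,y')\le r\,\lceil\|y-y'\|_B\rceil .$$

*Proof.* The set $B$ is symmetric because $D$ is. The set $Z$ is convex, so it contains $w=(y+y')/2$.

If $|a-\bar a|\le\bar a/2$, then $2\bar a-a$ and $2a-\bar a$ are nonnegative and satisfy the equations of $\mathcal P$. Hence $w_1=2z-w$ and $w_2=2w-z$ lie in $\mathcal X$, and $(w_1,w_1),(w_2,w_2)\in C_r$.

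Put $u=y'-y$. If $(y,y')\in C_r$, averaging it with $(w_1,w_1)$ gives $(z-u/4,z+u/4)\in C_r$. This proves the first claim.

If $u\in B$, averaging $(z-u,z+u)$ with $(w_2,w_2)$ gives $(y,y')\in C_r$. The second claim follows by cutting the segment from $y$ to $y'$ into $\lceil\|u\|_B\rceil$ equal pieces. □

**Proof of Theorem 3.2.** We build one tree in three stages, each applied to the leaves of the preceding one.

The first stage uses a family of size $k_1=\mathrm{poly}(m)$. The families in the third stage are assembled from its output and a constant number of the sets $C_j$. They therefore have size $k_2=\mathrm{poly}(m)$, whichever radii $j\le m$ are used. Set

$$\rho=\max\{\rho(k_1),\rho(k_2),2\}=O(\log\log m),\qquad r=3\rho.$$

*Stage 1: find a local norm.* Apply Theorem 3.1 to

$$S_t(x)=\{a\in\mathcal P: D(x,Ta)\le t\}.$$

This family is nested by the triangle inequality. At each leaf, define $Z$ and $B$ from the leaf's $\bar a$ as in Lemma 4.6. Every point $x$ of the leaf has a representative $y_x=Ta_x\in Z$ with $D(x,y_x)\le\rho$. These representatives stay fixed below this leaf.

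*Stage 2: bound the diameter.* Using linear optimization over $B$, we find in polynomial time a basis of its span that lies in $B$ and in which every element of $B$ has coefficients in $[-2,2]$. This is a barycentric spanner (Awerbuch & Kleinberg, 2008). Extend it to a basis of $\mathbb R^d$.

Partition the representatives by a randomly shifted grid of side $16d$ in the spanner coordinates, and by exact equality in the remaining coordinates. Each part has $B$-diameter at most $16d^2$.

A query finds a point $y_q\in Z$ with $D(q,y_q)\le\rho+1$ and goes to the part of $y_q$. For a near pair such a point exists, and $D(y_x,y_q)\le2\rho+2\le r$. By Lemma 4.6, $y_x-y_q\in4B$. So the pair is separated with probability at most $8d/(16d)=1/2$, and this stage has loss $2$.

*Stage 3: halve the diameter repeatedly.* Suppose the representatives at a node have $B$-diameter at most $R$, where $R\ge32$. Let $y_0$ be one of them. Write $B=T'(\mathcal P')$ with $\mathcal P'$ a standard polytope, and put $y(a)=y_0+R\,T'a$. Apply Theorem 3.1 to

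$$S_t(x)=\{a\in\mathcal P':\ y(a)\in Z,\ \ D(x,y(a))\le\rho+t\}.$$

This family is nested. It has $S_0(x)\ne\emptyset$ for data points because $y_x\in y_0+RB$.

Consider a resulting leaf, with lifts $a_x$ and $\bar a$. Both vectors $\bar a\pm8(a_x-\bar a)$ lie in $\mathcal P'$, so their images under $T'$ lie in $B$. Half the difference of these images also lies in $B$. Thus

$$\|y(a_x)-y(\bar a)\|_B\le R/8.$$

Also $D(y_x,y(a_x))\le3\rho=r$, so $\|y_x-y(a_x)\|_B\le4$ by Lemma 4.6. The representatives at the leaf therefore have $B$-diameter at most $R/4+8\le R/2$.

After at most $\log_2(16d^2)$ repetitions, the $B$-diameter is below $32$. By Lemma 4.6, any two data points in a final leaf are then within distance $32r+2\rho=98\rho$.

*The data structure.* The combined tree has loss

$$H\le2(4/\varepsilon)^{1+\log_2(16d^2)}=\mathrm{poly}(m).$$

Its depth is $\mathrm{poly}(m)\log(2n)$, with at most $n^{1+\varepsilon}$ nodes at each depth. Store one data point at each leaf.

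For a near pair, $x\in L(q)$ with probability at least $n^{-\varepsilon}/H$. In that event the stored point is within $98\rho+1$ of $q$. Build $\lceil2Hn^\varepsilon\rceil$ independent trees, and return any candidate that passes this distance test. The success probability is at least $1-e^{-2}$. Running the construction with $\varepsilon/3$ in place of $\varepsilon$ gives the stated bounds. □

## 5. Results for Wasserstein Distances

Let $\Delta$ be a metric on $N$ points. For histograms $x,y$ on these points, $W_p(x,y)^p$ is the minimum of $\sum_{u,v}\pi(u,v)\Delta(u,v)^p$ over couplings $\pi$ of $x$ and $y$. The distance $W_\infty(x,y)$ is the least $r$ for which some coupling moves no mass farther than $r$.

Assume that ground distances are $L$-bit rationals, and that all input masses have a common denominator at most $2^L$.

**Corollary 5.1** (Histograms). *For every ground metric and every $p\in[1,\infty]$, the distance $W_p$ admits $O(\log\log(NL))$-approximate search with space $n^{1+\varepsilon}\mathrm{poly}(N,L)$ and query time $n^\varepsilon\mathrm{poly}(N,L)$. The bounds are uniform in $p$.*

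*Proof.* For $p=\infty$, the set $C_r$ consists of the marginals of couplings that vanish where $\Delta>r$. For an integer $p\le L$, it consists of the marginals of couplings of cost at most $r^p$. Both give LP metrics of size $\mathrm{poly}(N,L)$.

For $p>L$, take an optimal coupling of two inputs at a vertex of the transportation polytope. Its nonzero entries are at least $2^{-L}$. Hence $W_\infty/2\le W_p\le W_\infty$ on inputs, and we search under $W_\infty/2$.

For noninteger $p\le L$, we only need to make the coefficients rational. Let $\Delta_0$ be the least positive ground distance. Any symmetric $\Delta'$ with $\Delta+\Delta_0\le3\Delta'\le\Delta+2\Delta_0$ off the diagonal is a metric between $\Delta/3$ and $\Delta$. Choose it so that the values $(\Delta')^p$ are rationals of polynomial length, and let $W'$ be its $p$-Wasserstein distance.

Put $b_0=0$. For $r\ge1$, choose a short rational $b_r$ with $2r-1\le b_r^{1/p}\le2r-\frac12$. Then $b_r^{1/p}+b_{r'}^{1/p}\le b_{r+r'}^{1/p}$, so $D=\min\{r:(W')^p\le b_r\}$ is an LP metric. It satisfies $W_p\le6D$, and $W_p\le1$ implies $D\le1$. □

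In fixed dimension, no ground set needs to be given in advance. We identify a set of $s$ points with its uniform distribution, so that $W_\infty$ is the bottleneck matching distance.

**Corollary 5.2** (Point sets). *Fix a dimension $d_0$. For every $p\in[1,\infty]$, the distance $W_p$ between $s$-point sets in $\mathbb R^{d_0}$ admits $O(\log\log s)$-approximate search with space $n^{1+\varepsilon}\mathrm{poly}(s)$ and query time $n^\varepsilon\mathrm{poly}(s)$.*

*Proof.* At the cost of a constant factor, use the $\ell_\infty$ ground distance. A near pair has a matching of total length at most $s$. With probability at least $1/2$, a randomly shifted grid of side $2d_0s$ cuts no edge of this matching. Group the data by the multiset of occupied cells, and send each query to its group.

Round all points to the integer lattice. This changes each distance $W_p$ by at most $1$. Each group now has a ground set of at most $s(2d_0s+2)^{d_0}$ points. Truncate ground distances at $Cs^2$ for a large constant $C$, and apply Corollary 5.1 with search radius $2$.

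A returned set has a matching to the query of truncated cost $O(\log\log s)$. Each edge of that matching has truncated length $O(s\log\log s)<Cs^2$, so no edge was truncated. Repeating with a constant number of independent grids restores the success probability. □

## 6. Conclusion

Lifted partition trees give $O(\log\log m)$-approximate near neighbor search for every metric described by linear programs of size $m$. This covers all Wasserstein distances over finite ground metrics and in fixed dimension, including $W_2$ and the bottleneck distance.

The result is asymptotic, and its constants and polynomial factors are large. It does not give polynomial overhead for high-dimensional point sets that lack a small common ground set. It also leaves open metrics described by semidefinite programs, such as the operator norm.
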